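\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{The bang-bang property for time-independent bilinear controls of
parabolic equations \emph{via} a single energy estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Mazari on the equation
$\partial_tu-\partial^2_{xx}u=mu+f(t,x,u)$ in the one-dimensional torus, with a
positive initial datum and a control $m=m(x)$ such that $0\leq m\leq 1$ and
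$\int m$ is prescribed. The non-linearity is Lipschitz and $C^2$ in $u$, and
keeps the state positive and bounded. The theorem says that every maximiser of
$\iint j_1(t,x,u)+\int j_2(x,u(T,\cdot))$ is a characteristic function, provided
the costs are regular, non-decreasing in $u$, and one of them has a positive
$u$-derivative. The original proof goes through two-scale expansions. Here we
write a perturbation of the control as $-w''$ and show, by one energy estimate,
that the state changes by $uw$ up to an error of size $\|w\|_{L^2}$. The theorem
follows by taking $w$ supported in a short interval. We also extend the argument
to tori of any dimension and to smooth bounded connected domains with Neumann
boundary conditions and a compatible initial datum.
\end{abstract}

\section{Introduction}

\subsection{Scope of the paper and informal statement}

Suppose that a density $u_m$ evolves according to
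\[
\partial_tu_m-\partial^2_{xx}u_m=mu_m+f(t,x,u_m),
\]
and that the coefficient $m=m(x)$ is to be chosen, under pointwise bounds and with
a given integral, so as to maximise an increasing functional of $u_m$. Mazari
\cite{Mazari} proved that in the one-dimensional torus, under assumptions recalled
below, an optimal $m$ takes only its two extreme values. This is the
\emph{bang-bang property}. No convexity is required of $f$ or of the costs.

Our purpose is to prove this theorem in full by elementary means. Besides
the solvability of linear parabolic equations in $L^2$ and the maximum principle,
we use Taylor's formula, integration by parts and Gr\"onwall's lemma. No statement
of \cite{Mazari} is used. In the conclusion we adapt the proof to higher
dimensions and Neumann boundary conditions.

\subsection{The model and the main result}

\subsubsection{The state equation and the criterion}

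Let $\T=\R/2\pi\mathbb Z$, $T>0$ and $Q=(0,T)\times\T$.

\paragraph{Controls.} Given $V_0\in(0,2\pi)$, the admissible class is
\[
\M(\T)=\Big\{m\in L^\infty(\T):\ 0\leq m\leq1\text{ a.e.},\ \int_\T m=V_0\Big\}.
\]
We call $m$ \emph{bang-bang} when $m=\mathbf 1_E$ a.e.\ for a measurable set $E$.

\paragraph{Non-linearity.} The function $f:Q\times\R\to\R$ is measurable in
$(t,x)$ and $C^2$ in $u$, and there are $A,\kappa>0$ such that
\begin{equation}\label{Hf}\tag{$\mathbf H_f$}
\begin{cases}
|\partial_uf|\leq A,\text{ and $\partial^2_{uu}f$ is bounded on $Q\times[0,K]$
for every $K>0$},\\
0\leq f(\cdot,\cdot,0)\in L^\infty(Q),\\
f(t,x,u)\leq-u\text{ whenever }u\geq\kappa.
\end{cases}
\end{equation}

\paragraph{State.} We fix $u^0\in C^2(\T)$ with $\min u^0>0$. For $m\in\M(\T)$,
$u_m$ is the solution of
\begin{equation}\label{state}
\begin{cases}
\partial_tu_m-\partial^2_{xx}u_m=mu_m+f(t,x,u_m)&\text{in }Q,\\
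u_m(0,\cdot)=u^0&\text{in }\T.
\end{cases}
\end{equation}

\paragraph{Criterion.} The cost $j_1:Q\times(0,\infty)\to\R$ is measurable in
$(t,x)$ and $C^2$ in $u$, the cost $j_2$ belongs to $C^2(\T\times(0,\infty))$, and
\begin{equation}\label{HJ}\tag{$\mathbf H_\J$}
\begin{cases}
j_1,\ \partial_uj_1,\ \partial^2_{uu}j_1\text{ are bounded on }Q\times[1/K,K]
\text{ for every }K>1,\\
\partial_uj_1\geq0\text{ and }\partial_uj_2\geq0,\\
\partial_uj_1>0\text{ everywhere, or }\partial_uj_2>0\text{ everywhere}.
\end{cases}
\end{equation}
We study the problem
\begin{equation}\label{P}\tag{$\mathbf P$}
\max_{m\in\M(\T)}\J(m),\qquad
\J(m)=\iint_Qj_1(t,x,u_m)+\int_\T j_2(x,u_m(T,\cdot)).
\end{equation}

\subsubsection{Main result}

\begin{theorem}[Mazari {\cite[Theorem 1]{Mazari}}]\label{main}
Under \eqref{Hf} and \eqref{HJ}, every solution of \eqref{P} is bang-bang.
\end{theorem}

The hypotheses of \cite{Mazari} imply those above. They also require $f$ to be
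$C^1$ in $t$ and $j_1$ to be $C^1$ in $(t,x)$, which we do not need.

\begin{remark}[The logistic equation]
Let $M=\max(1,\max u^0)$ and $f(u)=-2\int_0^u\chi$, where $\chi$ is smooth,
bounded, non-decreasing, and equal to the identity on $[0,M]$. Then \eqref{Hf}
holds with $\kappa=1$. By Lemma~\ref{bounds} below the state stays in $[0,M]$,
where $f(u)=-u^2$. Theorem~\ref{main} therefore covers the maximisation of the
total population for $\partial_tu-\partial^2_{xx}u=u(m-u)$.
\end{remark}

\begin{remark}[Local maximisers]
The proof improves any control that is not bang-bang by a perturbation that is
arbitrarily small in $L^\infty$ and supported in an arbitrarily short interval.
The conclusion thus holds for local maximisers in $L^\infty$ as well.
\end{remark}

\subsection{Comments on the proof}

Let $u=u_m$, let $p$ be the adjoint state, and let $z=u_{m+h}-u$. Up to terms
controlled by $L^2$ norms of $z$, the increment of $\J$ is
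$\iint hup+\iint hpz$. The first term is made non-negative by choosing the sign of
$h$, so the whole question is the sign of the second.

Write $h=-w''$. If only the highest space derivatives are kept, the equation for
$z$ becomes $-\partial^2_{xx}z\approx-uw''$, which suggests $z\approx uw$.
Lemma~\ref{corrector} shows that $z-uw$ is bounded in the energy norm by
$C\|w\|_{L^2}$. One integration by parts then gives
\begin{equation}\label{informal}
\J(m+h)-\J(m)\geq\int_\T\Phi h+\frac{\inf\Phi}{2}\int_\T|w'|^2-C\int_\T w^2,
\qquad\Phi=\int_0^Tup\,dt,
\end{equation}
and $\inf\Phi>0$ by the maximum principle. If $w$ is supported in a short
interval, the gradient term dominates the last one.

The general plan, namely to combine the positivity of $u$ and $p$ with a
perturbation for which a gradient term dominates, is due to Mazari, Nadin and
Privat \cite{MNP} in the elliptic case, and it is also the plan of \cite{Mazari}.
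There, the second Gateaux derivative of $\J$ is bounded below in terms of the
linearised state, using $W^{2,q}$ estimates that are uniform in time. The
linearised state is then expanded mode by mode, to two orders, in the fast
variables $kx$ and $k^2t$. Our function $uw$ is the sum over all modes of the
leading term of that expansion, with its initial layer $1-e^{-k^2t}$ removed.

The simplification comes from using this function in closed form, inserting it
directly in $\iint hpz$, and measuring all errors against $\|w\|_{L^2}$. The
initial layer and the second corrector are then absorbed in the remainder, and
the $L^2$ theory provides all the regularity needed. Since we compare two actual
controls, we need neither the differentiability of $m\mapsto u_m$ nor optimality
conditions.

\subsection{Bibliographical references}

\paragraph{Elliptic problems.} For the steady logistic equation, Nagahara and
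Yanagida \cite{NY} obtained the bang-bang property from the second variation,
with perturbations localised in space, under a regularity assumption on the
optimal control. That assumption was removed in \cite{MNP} by means of
perturbations orthogonal to finitely many eigenfunctions, a device we borrow in
Section~\ref{higher}. Ferreri, Mazari-Fouquer and Prunier \cite{FMP} treat a
general class of elliptic problems through the equation for $\ln u$, and go on to
study the regularity of optimal sets.

\paragraph{Parabolic problems.} Mazari-Fouquer \cite{MF} proved the bang-bang
property for controls $m(t,x)$, using parabolic equations with measure data. That
result concerns maximisers in a larger class, in which perturbations may be
localised in time, and it does not contain Theorem~\ref{main}. Additive controls
are studied in \cite{MFN} by a Laplace-type method. We know of no earlier proof
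of Theorem~\ref{main} other than that of \cite{Mazari}.

\paragraph{The change of unknown.} Subtracting from the variation of the state a
term built on a primitive of the perturbation is the idea of Goh's transformation
\cite{Goh}; see \cite{ABK} for bilinear evolution equations. In those works one
integrates once in time. The substitution $z\mapsto z-uw$ is an analogue in which
one integrates twice in space.

\section{Proof of Theorem \ref{main}}\label{proof}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(\T)$ and
$L^\infty(\T)$, and $f(u)$, $j_i(u)$ for $f(t,x,u)$, $j_1(t,x,u)$, $j_2(x,u)$.
Solutions are taken in the usual space
\[
X=H^1(0,T;L^2(\T))\cap L^2(0,T;H^2(\T))\subset C([0,T];H^1(\T)).
\]
As $H^1(\T)\subset L^\infty(\T)$, every $\theta\in X$ satisfies
\begin{equation}\label{reg}
\theta\in L^\infty(Q),\qquad\int_0^T\|\partial_x\theta\|_\infty\,dt<\infty.
\end{equation}
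The next two lemmas are classical; their proofs are recalled in
Appendix~\ref{app}.

\begin{lemma}\label{linear}
Let $W\in L^\infty(Q)$, $F\in L^2(Q)$ and $\theta^0\in H^1(\T)$. There is a unique
$\theta\in X$ such that $\partial_t\theta-\partial^2_{xx}\theta-W\theta=F$ and
$\theta(0)=\theta^0$. If $F\geq0$ and $\theta^0\geq0$, then $\theta\geq0$. If in
addition $F>0$ a.e.\ or $\theta^0>0$, then $\inf_{(T/2,T)\times\T}\theta>0$.
\end{lemma}

\begin{lemma}\label{bounds}
For every $m\in\M(\T)$, \eqref{state} has a unique solution $u_m\in X$, and
\[
0<e^{-AT}\min u^0\leq u_m\leq\max(\kappa,\max u^0).
\]
\end{lemma}

We now fix $m\in\M(\T)$ and set $u=u_m$. For $h$ such that $m+h\in\M(\T)$, we set
\[
z=u_{m+h}-u.
\]
The letter $C$ denotes constants that may depend on $m$ and on the data, but
\emph{not on the perturbation}.

\subsection{Expansion of the criterion \emph{via} an adjoint state}

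Let $V=m+\partial_uf(u)$. As $\partial_uj_2(u(T))\in H^1(\T)$,
Lemma~\ref{linear}, with time reversed, gives a solution $p\in X$ of
\[
-\partial_tp-\partial^2_{xx}p-Vp=\partial_uj_1(u),\qquad
p(T)=\partial_uj_2(u(T)).
\]
By \eqref{HJ} and the same lemma, $p\geq0$ and $\inf_{(0,T/2)\times\T}p>0$. Since
$\inf u>0$, the function
\[
\Phi(x)=\int_0^Tu(t,x)p(t,x)\,dt\qquad\text{satisfies}\qquad
\alpha:=\inf_\T\Phi>0.
\]
Moreover $\Phi'\in L^\infty(\T)$, by \eqref{reg} applied to $u$ and $p$.

\begin{lemma}\label{expansion}
If $m+h\in\M(\T)$, then
\[
\J(m+h)-\J(m)\geq\int_\T\Phi h+\iint_Qhpz-C\sup_{t\in[0,T]}\|z(t)\|^2.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{bounds}, $u$ and $u+z$ take values in a fixed compact subset of
$(0,\infty)$, on which $f$, $j_1$, $j_2$ have bounded second derivatives in $u$.
Taylor's formula gives
\[
\J(m+h)-\J(m)\geq\iint_Q\partial_uj_1(u)z+\int_\T\partial_uj_2(u(T))z(T)
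-C\sup_t\|z(t)\|^2.
\]
By the equation for $p$ and the condition $z(0)=0$, the two integrals add up to
$\iint_Qp\,(\partial_tz-\partial^2_{xx}z-Vz)$. Subtracting the two state
equations, we find
\[
\partial_tz-\partial^2_{xx}z-Vz=hu+hz+\big[f(u+z)-f(u)-\partial_uf(u)z\big].
\]
The bracket is at most $Cz^2$ in absolute value, and $p$ is bounded. The lemma
follows.
\end{proof}

\subsection{The energy estimate}

\begin{lemma}\label{corrector}
Let $w\in H^2(\T)$ be such that $h=-w''$ satisfies $m+h\in\M(\T)$. Then
$r=z-uw$ satisfies
\[
\sup_{t\in[0,T]}\|r(t)\|^2+\int_0^T\|\partial_xr\|^2\,dt\leq C\|w\|^2.
\]
\end{lemma}

\begin{proof}
Put $W=m+h+\int_0^1\partial_uf(u+sz)\,ds$, so that $|W|\leq1+A$. The functions
$z$ and $uw$ belong to $X$ and solve
\begin{align*}
(\partial_t-\partial^2_{xx})z&=hu+Wz,\\
(\partial_t-\partial^2_{xx})(uw)&=hu+(mu+f(u))w-2w'\partial_xu.
\end{align*}
The term $hu$ cancels in the difference:
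\[
\partial_tr-\partial^2_{xx}r=Wr+Bw+2w'\partial_xu,\qquad r(0)=-u^0w,
\]
where $B=Wu-mu-f(u)$ satisfies $|B|\leq C$. We multiply by $r$ and integrate over
$\T$. In the last term we move the derivative off $w$ and use
$H^1(\T)\subset L^\infty(\T)$:
\begin{equation}\label{cross}
\Big|\int_\T r\,w'\partial_xu\Big|
=\Big|\int_\T w\,(\partial_xu\,\partial_xr+r\,\partial^2_{xx}u)\Big|
\leq C\|u\|_{H^2}\|w\|\,\|r\|_{H^1}.
\end{equation}
Young's inequality then yields, for a.e.\ $t$,
\[
\frac{d}{dt}\|r\|^2+\|\partial_xr\|^2
\leq C\|r\|^2+C\big(1+\|u(t)\|_{H^2}^2\big)\|w\|^2.
\]
Since $\int_0^T\|u\|_{H^2}^2\,dt<\infty$ and $\|r(0)\|\leq C\|w\|$, Gr\"onwall's
lemma concludes the proof.
\end{proof}

\subsection{Lower estimate on the increment of $\J$}

\begin{proposition}\label{lower}
There is a constant $C_0$ such that, for all $w$ and $h$ as in
Lemma~\ref{corrector},
\[
\J(m+h)-\J(m)\geq\int_\T\Phi h+\frac\alpha2\|w'\|^2-C_0\|w\|^2.
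\]
\end{proposition}

\begin{proof}
Since $z=uw+r$, we have $\int_0^Tpz\,dt=\Phi w+R$ with $R=\int_0^Tpr\,dt$. By
\eqref{reg} for $p$ and Lemma~\ref{corrector},
\[
\|R'\|\leq\int_0^T\big(\|p\|_\infty\|\partial_xr\|
+\|\partial_xp\|_\infty\|r\|\big)\,dt\leq C\|w\|.
\]
As $h=-w''$ does not depend on time,
\[
\iint_Qhpz=\int_\T w'(\Phi w+R)'
=\int_\T\Phi|w'|^2+\int_\T w'(\Phi'w+R')
\geq\alpha\|w'\|^2-C\|w'\|\,\|w\|.
\]
Lemma~\ref{corrector} also gives $\sup_t\|z(t)\|\leq C\|w\|$. We insert these two
bounds in Lemma~\ref{expansion} and apply Young's inequality.
\end{proof}

\subsection{Construction of an admissible perturbation and end of the proof}
\label{construction}

\begin{proof}[Proof of Theorem \ref{main}]
Assume that $m$ is not bang-bang. For some $\eta>0$, the set
$\omega=\{\eta\leq m\leq1-\eta\}$ has positive measure. Choose $\delta\in(0,1)$
with $C_0\delta^2<\alpha/2$, and an interval $I=(a,a+\delta)$ such that
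$I\cap\omega$ has positive measure. The space $L^\infty(I\cap\omega)$ is
infinite-dimensional, so there is a bounded $h\neq0$, vanishing outside
$I\cap\omega$, with
\[
\int_Ih(y)\,dy=\int_Iy\,h(y)\,dy=0.
\]
Multiplying $h$ by a small constant of the appropriate sign, we may assume that
$|h|\leq\eta$ and $\int_\T\Phi h\geq0$. In particular $m+h\in\M(\T)$. Define
\[
w(x)=-\int_a^x(x-y)h(y)\,dy\quad\text{in }I,\qquad w=0\quad\text{in }\T\setminus I.
\]
By the two conditions on $h$, both $w$ and $w'$ vanish at the endpoints of $I$.
Hence $w\in H^2(\T)$ and $-w''=h$; in particular $w'\neq0$. The Cauchy--Schwarz
inequality gives $|w|\leq\sqrt\delta\,\|w'\|$ in $I$, so that
$\|w\|\leq\delta\|w'\|$. By Proposition~\ref{lower},
\[
\J(m+h)-\J(m)\geq\Big(\frac\alpha2-C_0\delta^2\Big)\|w'\|^2>0.
\]
Thus $m$ is not a maximiser.
\end{proof}

\section{Conclusion}

\subsection{Higher dimensions and Neumann boundary conditions}\label{higher}

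In the conclusion of \cite{Mazari}, the theorem is expected to extend to
higher-dimensional tori, while general domains are left open for lack of a
suitable expansion. The function $uw$ is available in both settings.

Let $\Omega$ be either $\T^d$ or a bounded connected open subset of $\R^d$ with
$C^\infty$ boundary. In the first case, boundary conditions are to be ignored. Let
$V_0\in(0,|\Omega|)$, and let $u^0\in C^2(\overline\Omega)$ satisfy $\min u^0>0$
and $\partial_\nu u^0=0$. We replace $\T$ by $\overline\Omega$ in the assumptions
and in the definitions of $Q$, $\M$ and $\J$, and \eqref{state} by
\[
\partial_tu_m-\Delta u_m=mu_m+f(t,x,u_m),\qquad\partial_\nu u_m=0,\qquad
u_m(0,\cdot)=u^0.
\]

\begin{theorem}\label{general}
In this setting, under \eqref{Hf} and \eqref{HJ}, every maximiser of $\J$ over
$\M(\Omega)$ is bang-bang.
\end{theorem}

Fix $q>\max(d,3)$. To replace the embedding $H^1(\T)\subset L^\infty(\T)$, we use
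two classical facts about the heat equation with Neumann or periodic conditions.
\begin{itemize}
\item[(a)] If $\partial_t\theta-\Delta\theta\in L^q(Q)$, $\partial_\nu\theta=0$,
and $\theta(0)\in C^2(\overline\Omega)$ satisfies $\partial_\nu\theta(0)=0$, then
$\theta\in L^q(0,T;W^{2,q}(\Omega))$ \cite{DHP}.
\item[(b)] $\|\nabla e^{t\Delta}\phi\|_\infty\leq Ct^{-1/2}\|\phi\|_\infty$ for
$0<t\leq T$ and $\phi\in L^\infty(\Omega)$ \cite[Lemma 1.3]{Winkler}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{general}]
We include the Neumann condition in the definition of $X$. Lemmas~\ref{linear}
and~\ref{bounds} hold with the same proofs, and we define $p$, $\Phi$ and
$\alpha>0$ as before. Three points of Section~\ref{proof} depend on the dimension.

\emph{The bounds \eqref{reg} for $u$ and $p$.} The state is bounded by
Lemma~\ref{bounds}. The adjoint state has bounded data, so it is bounded by
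comparison with $Ce^{C(T-t)}$. Thus $\partial_tu-\Delta u$ and
$\partial_tp+\Delta p$ are bounded. Duhamel's formula and (b) give
$\|\nabla u(t)\|_\infty\leq Ct^{-1/2}$ and
$\|\nabla p(t)\|_\infty\leq C(T-t)^{-1/2}$, and both are integrable in time.

\emph{The inequality \eqref{cross}.} We now take $w\in H^2(\Omega)$ with
$-\Delta w=h$ and $\partial_\nu w=0$. As $h$ is bounded, elliptic regularity gives
$w\in W^{2,q}\subset W^{1,\infty}$, so that $uw\in X$. By (a),
$u\in L^2(0,T;W^{2,q})$. Let $1/s=1/2-1/q$; then $H^1\subset L^s$. Since
$\partial_\nu u=0$,
\begin{align*}
\Big|\int_\Omega r\,\nabla w\cdot\nabla u\Big|
&=\Big|\int_\Omega w\,(\nabla u\cdot\nabla r+r\Delta u)\Big|\\
&\leq\|w\|\big(\|\nabla u\|_\infty\|\nabla r\|+\|\Delta u\|_{L^q}\|r\|_{L^s}\big)
\leq C\|u\|_{W^{2,q}}\|w\|\,\|r\|_{H^1}.
\end{align*}
With this in place of \eqref{cross}, the proofs of Lemmas~\ref{expansion}
and~\ref{corrector} and of Proposition~\ref{lower} are unchanged. No boundary terms
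appear, because $z$, $p$, $r$ and $w$ all satisfy the Neumann condition. Hence
\[
\J(m+h)-\J(m)\geq\int_\Omega\Phi h+\frac\alpha2\|\nabla w\|^2-C_0\|w\|^2.
\]

\emph{The perturbation.} Let $(\psi_k)_{k\geq0}$ be an orthonormal basis of
eigenfunctions of $-\Delta$, with $\psi_0$ constant and eigenvalues
$0=\lambda_0<\lambda_1\leq\lambda_2\leq\dots$ Choose $K\geq1$ with
$\alpha\lambda_K>2C_0$. If $m$ is not bang-bang, take $\eta$ and $\omega$ as in
Section~\ref{construction}. As in \cite{MNP}, there is a bounded $h\neq0$,
vanishing outside $\omega$ and orthogonal to $\psi_0,\dots,\psi_{K-1}$. We rescale
it so that $|h|\leq\eta$ and $\int_\Omega\Phi h\geq0$. Then $m+h\in\M(\Omega)$,
and $w=\sum_{k\geq K}\lambda_k^{-1}\langle h,\psi_k\rangle\psi_k$ is a non-zero
solution of $-\Delta w=h$, $\partial_\nu w=0$, with
$\|\nabla w\|^2\geq\lambda_K\|w\|^2$. Therefore $\J(m+h)>\J(m)$.
\end{proof}

\subsection{Limits of the argument}

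The monotonicity of the costs is used only to obtain $\inf\Phi>0$. With Dirichlet
conditions $\Phi$ vanishes on the boundary, so \eqref{informal} would have to be
localised; we do not do this here. We have also used that $w$ is independent of
time, and we refer to \cite{MF} for controls $m(t,x)$. Finally, the argument gives
no information on the geometry of the optimal sets.

\appendix

\section{Classical facts on the parabolic model}\label{app}

\subsection{Proof of Lemma \ref{linear}}

For $W=0$, existence and uniqueness in $X$ follow by expanding in eigenfunctions
of the Laplacian. A right-hand side that is uniformly Lipschitz in $\theta$, such
as $W\theta+F$, is then handled by Picard iteration in $C([0,T];L^2)$; see
\cite[Sections 7.1 and 9.2]{Evans}.

Let $F,\theta^0\geq0$ and $\lambda=\|W\|_{L^\infty(Q)}$. Testing the equation with
the negative part $\theta_-$ gives
$\frac{d}{dt}\|\theta_-\|^2\leq2\lambda\|\theta_-\|^2$, so $\theta\geq0$.
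Consequently $(\partial_t-\partial^2_{xx})(e^{\lambda t}\theta)\geq F$. The heat
kernel is continuous and positive for positive times, so it is bounded below by
some $\gamma>0$ for times in $[T/4,T]$. By Duhamel's formula,
\[
e^{\lambda t}\theta(t,x)\geq\gamma\Big(\int_\T\theta^0+\int_0^{T/4}\!\!\int_\T F\Big)
\qquad\text{in }(T/2,T)\times\T,
\]
which gives the last assertion.\qed

\subsection{Proof of Lemma \ref{bounds}}

Since $f$ is uniformly Lipschitz in $u$ and $f(\cdot,\cdot,0)$ is bounded, the same
iteration gives a unique solution $u=u_m\in X$. Set
$\underline u=e^{-At}\min u^0$ and $M=\max(\kappa,\max u^0)$. By \eqref{Hf},
\[
\partial_t\underline u=-A\underline u\leq m\underline u+f(\underline u),
\qquad0\geq mM+f(M).
\]
As $f$ is Lipschitz, each of the functions $\theta=u-\underline u$ and
$\theta=M-u$ therefore satisfies
$\partial_t\theta-\partial^2_{xx}\theta-W\theta\geq0$ for some bounded $W$, with
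$\theta(0)\geq0$. Both are non-negative by Lemma~\ref{linear}.\qed

\end{document}
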